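# Optimal Erasure Robustness of Dimensionality Reduction for Finite Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Gaussian random matrices are the best way to embed $N$ Euclidean points when an adversary erases a fraction $\beta$ of the coordinates. The embedding may be nonlinear and may depend on the points. We first treat small erasure ratios, where the optimal distortion of squared distances is $1+(2+o(1))\beta\ln\min(1/\beta,N^2)$. Hence, for $\beta\ge N^{-2}$, Gaussian matrices are optimal even in the leading constant. We then treat heavy erasure, where only a fraction $\delta=1-\beta$ survives. For fixed $\gamma>0$ and $N^{-1+\gamma}\le\delta\le1/2$, the optimal distortion has order $\delta^{-2}\min(\ln\frac1\delta,\frac{\ln N}{\ln\ln N})$, whereas for linear maps it has order $\delta^{-2}\ln\frac1\delta$. So nonlinear maps can beat all matrices by an unbounded factor. The same analysis gives a sharp erasure robust version of Bourgain's embedding theorem.

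## 1. Introduction and Motivations

The purpose of this paper is to find out how well a finite set can be embedded when an adversary erases some coordinates of the image, and to compare the answer with the performance of Gaussian random matrices.

Throughout, $N\ge3$, and $X\subset\mathbb R^n$ has at least two and at most $N$ points. The dimension $n$ is arbitrary and $\|\cdot\|$ is the Euclidean norm. For $f=(f_1,\dots,f_m):X\to\mathbb R^m$ and $T\subseteq\{1,\dots,m\}$, write $f_T=(f_i)_{i\in T}$. For $1\le k\le m$, let $\theta_k(f)$ be the largest and $\omega_k(f)$ the smallest number such that
$$
\theta_k(f)\|x-y\|^2\le\tfrac1{|T|}\|f_T(x)-f_T(y)\|^2\le\omega_k(f)\|x-y\|^2,\qquad\forall\,x,y\in X,\ |T|\ge k.\tag{1.1}
$$
By averaging, it suffices to test $|T|=k$. We call $\omega_k(f)/\theta_k(f)$ the *distortion*; it is infinite if $\theta_k(f)=0$. For an erasure ratio $0<\beta<1$ we always write $\delta:=1-\beta$, and we define
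$$
D_N(\beta):=\sup_X\ \inf\Big\{\frac{\omega_k(f)}{\theta_k(f)}\ :\ m,k\in\mathbb N,\ 1\le k\le\delta m,\ f:X\to\mathbb R^m\Big\}.\tag{1.2}
$$
The number of erasures is rounded up, so that a map with $m<1/\beta$ does not escape erasure. Allowing only linear maps $f(x)=Ax$, where $A$ may still depend on $X$, defines $D_N^{\rm lin}(\beta)\ge D_N(\beta)$. Both quantities are nondecreasing in $\beta$ and $N$. The letters $c,C$ denote positive absolute constants which may change between occurrences. A subscript indicates dependence on a parameter.

The known upper bounds come from random matrices. Voroninski and Xu [19] proved an erasure robust Johnson–Lindenstrauss lemma [10] for $\beta=1/2$. Han and Xu [8] treated all erasure ratios. Their estimates for Gaussian matrices give
$$
D^{\rm lin}_N(\beta)\le1+C\beta\ln\tfrac1\beta\quad(\beta\le\tfrac12),\qquad D^{\rm lin}_N(\beta)\le C\delta^{-2}\ln\tfrac1\delta\quad(\beta\ge\tfrac12),\tag{1.3}
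$$
and they showed that these orders are sharp *for Gaussian matrices*. Bernoulli matrices were studied by Lu [15]. In frame theory, Fickus and Mixon [7] showed that erasure ratios close to one force large condition numbers, and Wang [20] analyzed Gaussian frames. The frame results concern linear maps on a whole space. To our knowledge, the following two problems have not been considered.

**Problem 1:** For small $\beta$, can a map adapted to $X$ remove the logarithm in (1.3), or at least reduce its constant?

**Problem 2:** For $\beta$ close to one, what is the order of $D_N(\beta)$, and is it attained by linear maps?

Here is the motivation. In the model of [8], the embedded points are sent through $m$ channels, some of which fail. A sender who knows the points is free to design the code. The logarithms in (1.3) come from the Gaussian tail, and for some sets they are avoidable: random sign vectors embed a regular simplex with distortion $1+O(\beta)$. On the other hand, without erasures, Larsen and Nelson [12] proved that nonlinear maps do not improve the order of the Johnson–Lindenstrauss dimension. We shall see that the two problems have opposite answers.

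We begin with Problem 1.

**Theorem 1.1.** *Let $0<\beta\le1/2$ and $Q:=\min(1/\beta,N^2)$. Then*
$$
c\,\beta\ln Q\le D_N(\beta)-1\le D_N^{\rm lin}(\beta)-1\le C\beta\ln Q.\tag{1.4}
$$
*As $Q\to\infty$, both $D_N(\beta)$ and $D_N^{\rm lin}(\beta)$ equal $1+(2+o(1))\beta\ln Q$.*

For $\beta\ge N^{-2}$ the asymptotic value is attained by Gaussian matrices. Inverting the estimate gives the largest erasure ratio that is compatible with squared distances in $[1-\epsilon,1+\epsilon]$.

**Corollary 1.2.** *As $\epsilon\to0^+$ and $N\to\infty$,*
$$
\sup\Big\{\beta:\ D_N(\beta)\le\frac{1+\epsilon}{1-\epsilon}\Big\}=(1+o(1))\,\frac{\epsilon}{\ln\min(1/\epsilon,N^2)}.
$$

The robust lemma [8, Corollary 1.2] has dimension $O(\epsilon^{-2}\ln N)$ and erasure ratio $c\epsilon/\ln\frac1\epsilon$. By [12] and Corollary 1.2, for $\epsilon\ge N^{-0.49}$ both parameters have the optimal order among all maps.

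We turn to Problem 2.

**Theorem 1.3.** *Let $0<\gamma<1$ and $N^{-1+\gamma}\le\delta\le1/2$. Then*
$$
\frac{c_\gamma}{\delta^2}\min\Big(\ln\frac1\delta,\frac{\ln N}{\ln\ln N}\Big)\le D_N(\beta)\le\frac{C}{\delta^2}\min\Big(\ln\frac1\delta,\frac{\ln N}{\ln\ln N}\Big),\tag{1.5}
$$
*whereas*
$$
\frac{c_\gamma}{\delta^2}\ln\frac1\delta\le D^{\rm lin}_N(\beta)\le\frac C{\delta^2}\ln\frac1\delta.\tag{1.6}
$$
*The upper bounds are attained in every dimension $m\ge2\delta^{-1}\ln N$.*

In this range, Gaussian matrices are therefore optimal up to constants exactly when $\ln\frac1\delta=O(\ln N/\ln\ln N)$. For $\delta=N^{-a}$ with fixed $0<a<1$, nonlinear maps gain a factor of order $\ln\ln N$ over all matrices. Since $k\ge1$, the theorem covers every ratio $k/m\le1/2$ that can occur in dimension $m\le N^{1-\gamma}$.

Our analysis also applies to arbitrary metric spaces. Define $D_N^{\rm met}(\beta)$ as in (1.2), with $X$ ranging over all metric spaces with at most $N$ points. Bourgain's embedding [5] followed by a Gaussian matrix gives the bound $C\delta^{-2}\ln\frac1\delta\,\ln^2N$. Here the Gaussian logarithm can be removed entirely.

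**Corollary 1.4.** *If $0<\gamma<1$ and $N^{-1+\gamma}\le\delta\le1/2$, then*
$$
c_\gamma\,\delta^{-2}\ln^2N\le D_N^{\rm met}(\beta)\le C\delta^{-2}\ln^2N.
$$

Let us describe the nonlinear map behind (1.5). A Gaussian functional is typically $O(\sqrt{\ln N})$-Lipschitz on $X$. This is the order obtained by Matoušek and Rabinovich [17] for embeddings with Lipschitz coordinates. We change the functional at a few random points and bring the constant down to $O(\sqrt{\ln N/\ln\ln N})$. Discarding points that a Gaussian projection treats badly is an idea of Arora, Rao and Vazirani [3]; see [6] for a version involving the growth of balls. The gain of $\ln\ln N$ from a scale of slow growth is modeled on Lee and Naor [13]. Other borrowed ideas are credited where they are used.

We do not determine the leading constants in Theorem 1.3, or the order of $D_N(\beta)$ when $\delta N\to\infty$ but $\delta N=N^{o(1)}$. For $\delta\le1/N$ the order is $N^2$; see Remark 4.7.

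The paper is organized as follows. Section 2 collects the tools shared by the proofs. Section 3 treats small erasure ratios and proves Theorem 1.1. Section 4 treats large erasure ratios and proves Theorem 1.3. The two corollaries are proved in Section 5.

## 2. Auxiliary Results

The letter $g$ denotes a standard Gaussian vector. For a unit vector $u$ and $t\geq0$, we have $\mathbb P\{|\langle g,u\rangle|>t\}\le e^{-t^2/2}$, and $\langle g,u\rangle$ lies in a given interval of length $2t$ with probability at most $t$. If $\phi$ is $K$-Lipschitz, then (see [4])
$$
\mathbb P\{|\phi(g)-\mathbb E\phi(g)|>t\}\le2e^{-t^2/(2K^2)}.\tag{2.1}
$$
A real $K$-Lipschitz function $\phi$ on a subset $S$ has the $K$-Lipschitz *McShane extension* $x\mapsto\inf_{y\in S}(\phi(y)+K\|x-y\|)$. If $S$ is empty, we take the zero function.

We also use expanders (see [9]). For every even $q\ge4$ there is a 3-regular simple graph on $q$ vertices such that every real function $h$ on the vertices, with mean $\bar h$, satisfies
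$$
\sum_v(h(v)-\bar h)^2\le C\sum_{\text{edges }uv}(h(u)-h(v))^2.\tag{2.2}
$$

Write $\operatorname{Av}$ for the average over $i=1,\dots,m$, and for $x\ne y$ put
$$
Z_i=Z_i(x,y):=|f_i(x)-f_i(y)|^2/\|x-y\|^2.
$$
We abbreviate $\theta=\theta_k(f)$ and $\omega=\omega_k(f)$. Apart from Lemma 2.3(ii), the three lemmas below hold in any finite metric space, with the same proofs.

**Lemma 2.1.** *Let $k\le\delta m$, and let $\mathcal P$ be a nonempty family of pairs of distinct points of $X$. Then*
$$
\operatorname{Av}\max_{\mathcal P}Z_i\le\omega\,(1+\delta|\mathcal P|),\tag{2.3}
$$
$$
\operatorname{Av}\max_{\mathcal P}Z_i\le\theta+(\omega-\theta)(\beta^{-1}+|\mathcal P|).\tag{2.4}
$$

*Proof.* For every $\tau$ we have $\max_{\mathcal P}Z_i\le\tau+\sum_{\mathcal P}(Z_i-\tau)_+$. We bound the contribution of one pair for two choices of $\tau$.

Take $\tau=\omega$. Fewer than $k$ indices have $Z_i>\omega$. Enlarging them to a set of size $k$ gives $\sum_i(Z_i-\omega)_+\le k\omega\le\delta m\omega$. This proves (2.3).

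Take $\tau=\theta+(\omega-\theta)/\beta$. If $|J|\le m-k$, then (1.1) for the full index set and for $J^c$ gives
$$
\sum_{i\in J}(Z_i-\theta)\le m(\omega-\theta).
$$
Since $m-k\ge\beta m$, a set of $m-k$ indices with $Z_i>\tau$ would violate this. We may therefore take $J=\{i:Z_i>\tau\}$, and obtain $\operatorname{Av}(Z_i-\tau)_+\le\omega-\theta$. This proves (2.4). ∎

The next lemma is a real-valued form of the counting argument behind Plotkin's bound for codes.

**Lemma 2.2.** *Let $\delta\le1/16$ and $k\le\delta m$. Let $x,y$ be independent uniform points of a nonempty set $Y\subseteq X$, and suppose that $\mathbb P\{\|x-y\|<\rho\}\le\delta$ for some $\rho>0$. Then*
$$
\rho\sqrt\theta\le64\,\delta\sigma,\qquad\text{where }\ \sigma:=\operatorname{Av}\mathbb E|f_i(x)-f_i(y)|.
$$

*Proof.* We may assume $u:=\rho\sqrt\theta>0$. Put $\sigma_i=\mathbb E|f_i(x)-f_i(y)|$. For some number $b_i$ we have $\mathbb E|f_i(x)-b_i|\le\sigma_i$. So $f_i(x)\in[b_i-2\sigma_i,b_i+2\sigma_i]$ with probability at least $1/2$. Cover this interval by at most $1+4\sigma_i/u$ disjoint half-open intervals of length $u$. The Cauchy–Schwarz inequality and convexity give
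$$
\operatorname{Av}\mathbb P\{|f_i(x)-f_i(y)|<u\}\ge\operatorname{Av}\frac1{4(1+4\sigma_i/u)}\ge\frac1{4(1+4\sigma/u)}.
$$
If $\|x-y\|\ge\rho$, then fewer than $k$ indices satisfy $|f_i(x)-f_i(y)|<u$. The left side is therefore at most $2\delta$. Hence $4\sigma/u\ge\frac1{8\delta}-1\ge\frac1{16\delta}$. ∎

Call a random function $F:X\to\mathbb R$ *spreading* if
$$
\mathbb P\{|F(x)-F(y)|\le t\|x-y\|\}\le2t,\qquad\forall\,x\ne y,\ t>0.\tag{2.5}
$$

**Lemma 2.3.** *Let $\delta\le1/2$, $m\ge2\delta^{-1}\ln N$ and $k=\lfloor\delta m\rfloor$.*

*(i) If some spreading function on $X$ is always $K$-Lipschitz, then some $f:X\to\mathbb R^m$ has distortion at most $CK^2\delta^{-2}$.*

*(ii) Some linear $f:X\to\mathbb R^m$ has distortion at most $C\delta^{-2}\ln\frac1\delta$.*

*Proof.* Note that $k\ge\delta m/2\ge\ln N$. Let $f_1,\dots,f_m$ be independent copies of a spreading function. Put $j=\lceil k/2\rceil$ and $t=k/(4e^5m)$. For a fixed pair, the probability that at least $j$ indices have $Z_i\le t^2$ is at most
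$$
\binom mj(2t)^j\le(4emt/k)^j=e^{-4j}\le N^{-2}.
$$
There are fewer than $N^2/2$ pairs. Thus $\theta\ge t^2/2\ge c\delta^2$ with probability greater than $1/2$. This proves (i), since there $\omega\le K^2$.

For (ii), use the spreading function $\langle g,\cdot\rangle$. By [8, Lemmas 2.3 and 2.4], the root mean square of the $k$ largest in magnitude among $m$ independent standard normal variables exceeds $\sqrt{2\ln(em/k)}+2$ with probability at most $e^{-2k}\le N^{-2}$. So $\omega\le C\ln\frac1\delta$ also holds with probability greater than $1/2$. ∎

## 3. Embeddings under Arbitrary Erasure of Coordinates for Small $\beta$

In this section $0<\beta\le1/2$ and $Q=\min(1/\beta,N^2)$.

### 3.1. A lower bound for $D_N(\beta)$

A map of small distortion is close to a linear map, and this will force its coordinates to have large Lipschitz constants. Our set consists of the origin, a basis and Gaussian vectors, as in [11].

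**Lemma 3.1.** *Fix $0<\eta<1$. For all sufficiently large integers $M$, with $d=\lceil\ln^2M\rceil$, there is a set $V\subset\mathbb R^d$ of $M-d-1$ points such that $\|v\|\le2$ and $\|v-v'\|^2\le2(1+\eta)$ for $v,v'\in V$, and*
$$
\max_{v\in V}\langle a,v\rangle\ge(1-\eta)\sqrt{\frac{2\ln M}d}\,\|a\|,\qquad\forall\,a\in\mathbb R^d.\tag{3.1}
$$

*Proof.* Take independent copies of $g/\sqrt d$. Each of $\|v\|^2$ and $\|v-v'\|^2/2$ exceeds $1+\eta$ with probability at most $2e^{-c\eta^2d}=o(M^{-2})$. So the first two properties hold with probability $1-o(1)$.

Take a $(1/d)$-net of the unit sphere with at most $(3d)^d$ points. For a net point $a$ and large $M$,
$$
\mathbb P\{\langle a,g\rangle\ge(1-\eta/2)\sqrt{2\ln M}\}=M^{-(1-\eta/2)^2+o(1)}\ge M^{-1+\eta/2}.
$$
Hence (3.1) holds on the net, with $\eta/2$ in place of $\eta$, except with probability at most $(3d)^d\exp(-M^{\eta/2}/2)=o(1)$. Passing to an arbitrary unit vector costs at most $2/d=o(\sqrt{(\ln M)/d})$. ∎

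**Proposition 3.2.** *We have $D_N(\beta)-1\ge\beta/5$. As $Q\to\infty$, we have $D_N(\beta)-1\ge(2-o(1))\beta\ln Q$.*

*Proof.* Let $f$ have finite distortion, with $k\le\delta m$. Rescale so that $\theta=1$ and $\omega=1+\kappa$, and put $\Lambda=\operatorname{Av}\operatorname{Lip}(f_i)^2$. By (2.4),
$$
\Lambda\le1+\kappa\Big(\beta^{-1}+\binom{|X|}2\Big).\tag{3.2}
$$

First let $X$ be an equilateral triangle. Among the three distances between three real numbers, the largest is the sum of the other two. So the largest of the three values $Z_i$ is at least half their sum, and $\Lambda\ge3/2$. Now (3.2) gives $\kappa\ge\beta/5$.

Next fix $\eta$, let $Q$ be large, and put $M=\lfloor\sqrt Q/\ln Q\rfloor\le N$. Let $X=\{0,e_1,\dots,e_d\}\cup V$, with $V$ from Lemma 3.1. We may assume that $f(0)=0$ and that $\kappa\le2\beta\ln Q$. Since $\beta\le1/Q$, this gives $\kappa M^2=o(1)$.

All points of $X$ have norm at most 2. Polarization in (1.1), with $T=\{1,\dots,m\}$, yields
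$$
|\operatorname{Av}f_i(x)f_i(y)-\langle x,y\rangle|\le8\kappa,\qquad\forall\,x,y\in X.
$$
Put $a_i=(f_i(e_1),\dots,f_i(e_d))$ and $R_i(v)=f_i(v)-\langle a_i,v\rangle$. Expanding the square and using $v-\sum_jv_je_j=0$, we get
$$
\operatorname{Av}R_i(v)^2\le8\kappa\Big(1+\sum_j|v_j|\Big)^2\le72\kappa d,\qquad\forall\, v\in V.
$$
Thus $r_i:=\max_{v\in V}|R_i(v)|$ satisfies $\operatorname{Av}r_i^2\le72\kappa dM=o(1)$.

Applying (3.1) to $a_i$ and to $-a_i$ gives $v,v'\in V$ with
$$
2(1-\eta)\sqrt{\frac{2\ln M}d}\,\|a_i\|\le\langle a_i,v-v'\rangle\le\sqrt{2(1+\eta)}\operatorname{Lip}(f_i)+2r_i.
$$
Take root mean squares over $i$. Since $\operatorname{Av}\|a_i\|^2\ge d$ and $\ln M=(\frac12+o(1))\ln Q$, we obtain
$$
\Lambda\ge\Big(\frac{2(1-\eta)^2}{1+\eta}-o(1)\Big)\ln Q.
$$
By (3.2), $\kappa/\beta\ge\Lambda-1-o(1)$. Since $\eta$ is arbitrary, the claim follows. ∎

### 3.2. An upper bound for $D_N^{\rm lin}(\beta)$

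For $\beta<N^{-2}$ we truncate the Gaussian rows. As $\beta$ may be arbitrarily small, the covariance has to be restored exactly.

**Lemma 3.3.** *There are numbers $K_N$ with $K_N^2\le C\ln N$ and $K_N^2=(4+o(1))\ln N$ such that, for every $X$, some random vector $a$ satisfies $\mathbb Eaa^{\mathsf T}=I$ and, almost surely,*
$$
|\langle a,x-y\rangle|\le K_N\|x-y\|,\qquad\forall\,x,y\in X.
$$

*Proof.* Put $K^2=4\ln N+2\ln(3\ln N)$ and $\eta=(2\ln N)^{-1/2}<0.7$. Start with $\Sigma_0=I$. Given $0\preceq\Sigma_j\preceq\eta^jI$, let $\zeta_j$ be a centered Gaussian vector with covariance $\Sigma_j$, independent of the earlier ones. Let $E_j$ be the event that $\langle\zeta_j,\cdot\rangle$ is $\eta^{j/2}K$-Lipschitz on $X$. Then
$$
\mathbb P(E_j^c)\le\tfrac12N^2e^{-K^2/2}=\eta^2/3.
$$
Define $\Sigma_{j+1}=\mathbb E\,\zeta_j\zeta_j^{\mathsf T}1_{E_j^c}$. For a unit vector $u$, the Cauchy–Schwarz inequality gives
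$$
0\le u^{\mathsf T}\Sigma_{j+1}u\le\big(3\eta^{2j}\,\mathbb P(E_j^c)\big)^{1/2}\le\eta^{j+1},
$$
so the construction continues.

The vectors $\zeta_j1_{E_j}$ are independent and symmetric, with covariances $\Sigma_j-\Sigma_{j+1}$. Their sum $a$ converges in $L_2$ and almost surely, and it has covariance $I$. Take $K_N=K/(1-\sqrt\eta)$. ∎

**Proposition 3.4.** *Put $b=\beta\min(2\ln\frac e\beta,K_N^2)$. If $b<1$, then $D_N^{\rm lin}(\beta)\le1/(1-b)$.*

*Proof.* Let the rows of $A$ be independent copies of a vector $a$ with $\mathbb Eaa^{\mathsf T}=I$, and let $k=\lfloor\delta m\rfloor$. For $|T|=k$ and $\tau\ge0$,
$$
\operatorname{Av}Z_i-\frac{m-k}m\,\tau-\operatorname{Av}(Z_i-\tau)_+\le\frac1m\sum_{i\in T}Z_i\le\operatorname{Av}Z_i.
$$
Let $m\to\infty$. Almost surely, for every pair, the right side tends to $1$ and the left side to $1-\beta\tau-\mathbb E(Z_1-\tau)_+$.

For $a=g$ and $\tau=2\ln\frac1\beta$ we have $\mathbb E(Z_1-\tau)_+\le2e^{-\tau/2}=2\beta$, so the latter limit is at least $1-2\beta\ln\frac e\beta$. For the vector of Lemma 3.3 and $\tau=K_N^2$, it equals $1-\beta K_N^2$. ∎

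### 3.3. Proof of Theorem 1.1

If $Q\to\infty$, then $\beta\to0$ and $N\to\infty$, so $b=(2+o(1))\beta\ln Q\to0$. The asymptotic formula follows from Propositions 3.2 and 3.4.

The lower bound in (1.4) follows from the second claim of Proposition 3.2 when $Q$ is large, and from the first when $Q$ is bounded. The upper bound follows from Proposition 3.4 when $2\beta\ln\frac e\beta\le\frac12$. Otherwise $\beta\ge c$, and Lemma 2.3(ii) gives $D_N^{\rm lin}(\beta)\le D_N^{\rm lin}(1/2)\le C$. ∎

## 4. Embeddings under Arbitrary Erasure of Coordinates for Large $\beta$

### 4.1. Lower bounds for $D_N^{\rm lin}(\beta)$ and $D_N(\beta)$

In this subsection $N^{-1+\gamma}\le\delta\le\delta_0$, where $\delta_0\le1/16$ is sufficiently small in terms of $\gamma$. In particular, $N\ge\delta^{-1-\gamma}$ is large. Both proofs use (2.3) to show that the quantity $\sigma$ of Lemma 2.2 is small.

**Proposition 4.1.** *We have $D_N^{\rm lin}(\beta)\ge c_\gamma\delta^{-2}\ln\frac1\delta$.*

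*Proof.* Let $d=\lfloor\frac\gamma2\log_2\frac1\delta\rfloor\geq1$, and let $n\in[1/\delta,2/\delta]$ be a multiple of $d$. Split $\{1,\dots,n\}$ into blocks of size $d$. Let $X$ consist of $0,e_1,\dots,e_n$ and all vectors with entries $\pm1$ on one block and $0$ elsewhere. Then $|X|\le3n2^d\le6\delta^{-1-\gamma/2}\le N$.

Let $f(x)=Ax$ with $A=(a_{ij})$, and let $k\le\delta m$. Apply (2.3) to the $2^d\le1/\delta$ pairs formed by $0$ and a sign vector on a block $J$. This gives
$$
\operatorname{Av}\frac1d\Big(\sum_{j\in J}|a_{ij}|\Big)^2\le2\omega.
$$
So the mean absolute value of the entries of $A$ is at most $\sqrt{2\omega/d}$. Lemma 2.2 applies to $Y=\{e_1,\dots,e_n\}$ with $\rho=\sqrt2$ and $\sigma\le2\sqrt{2\omega/d}$. It yields $\omega/\theta\ge d/(128\delta)^2$. ∎

For nonlinear maps we need a set on which Lipschitz functions are concentrated, although all but a fraction $\delta$ of the pairs are far apart. We use a product of subdivided expanders.

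Let $\ell\ge2$ be an integer and $d=\ell^2$. Take a graph as in (2.2) and replace each edge $ab$ by the path
$$
\tfrac1{\sqrt2}\big((\ell-j)e_a+je_b\big)\in\mathbb R^q,\qquad j=0,\dots,\ell.
$$
The resulting graph $H$ has edges of Euclidean length one, and $q\ell\le|H|\le2q\ell$. Let $\operatorname{dist}_H$ be its path metric. On $X=H^d\subset\mathbb R^{qd}$ define
$$
\operatorname{dist}(x,y):=\Big(\sum_{j=1}^d\operatorname{dist}_H(x_j,y_j)^2\Big)^{1/2}\ge\|x-y\|.
$$
The next proof adapts the passage from spectral gap to isoperimetry in [2].

**Lemma 4.2.** *For every $F:X\to\mathbb R$ and independent uniform $x,y\in X$,*
$$
\mathbb E|F(x)-F(y)|\le C\,\mathbb E\max_{z:\ \operatorname{dist}(x,z)\le\ell}|F(z)-F(x)|.\tag{4.1}
$$
*For each $x$, the maximum is over at most $12^d$ points.*

*Proof.* Let $h:H\to\mathbb R$. For a subdivided edge $P$, let $\mathcal E_P$ be the sum of the squared increments of $h$ along $P$, and put $\mathcal E=\sum_P\mathcal E_P$. Two values of $h$ on $P$ differ by at most $\sqrt{\ell\mathcal E_P}$. By (2.2), the original vertices satisfy $\sum_v(h(v)-\bar h)^2\le C\ell\mathcal E$, where $\bar h$ is the mean over those vertices. Choosing an endpoint $v_P$ of each $P$, we obtain
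$$
\sum_{u\in H}(h(u)-\bar h)^2\le2(\ell+1)\sum_P\big(\ell\mathcal E_P+(h(v_P)-\bar h)^2\big)\le C\ell^2\mathcal E.
$$
On a product space, the variance is at most the sum of the expected variances in the single coordinates (the Efron–Stein inequality [4]). Hence every $h:X\to\mathbb R$ satisfies
$$
\operatorname{Var}h\le C\ell^2\,\mathbb E\sum_{x'\sim x}(h(x')-h(x))_+^2,\tag{4.2}
$$
where $x'\sim x$ means that one coordinate moves along one edge of $H$.

Let $\mu$ be the uniform measure on $X$. For a nonempty $B\subseteq X$, put $B^+=\{x:\operatorname{dist}(x,B)\le\ell\}$ and
$$
h(x)=\min\big(\ell^2,\max(1,\operatorname{dist}(x,B)^2)\big).
$$
Then $h=1$ on $B$ and at its neighbors, and $h=\ell^2$ outside $B^+$. So the sum in (4.2) vanishes unless $x\in B^+\setminus B$. For such an $x$, let $b\in B$ be a nearest point. A move in coordinate $j$ increases $h$ by at most $2\operatorname{dist}_H(x_j,b_j)+1$. The sum is therefore at most $3(2\ell+\sqrt d)^2=27\ell^2$.

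On the other hand, $\operatorname{Var}h\ge(\ell^2-1)^2\mu(B)(1-\mu(B^+))$. Comparing the two estimates and adding $\mu(B)\mu(B^+\setminus B)$, we get
$$
\mu(B)(1-\mu(B))\le C\mu(B^+\setminus B).
$$
Apply this to $B=\{F>t\}$ and integrate over $t$. The left side integrates to $\frac12\mathbb E|F(x)-F(y)|$, and $\mu(B^+\setminus B)$ integrates to $\mathbb E\max_z(F(z)-F(x))$. This proves (4.1).

Finally, $\operatorname{dist}(x,z)\le\ell$ implies $\sum_j\operatorname{dist}_H(x_j,z_j)\le d$. The number of such $z$ is at most
$$
6^d\prod_{j=1}^d\sum_{u\in H}6^{-\operatorname{dist}_H(x_j,u)}\le6^d\Big(\sum_{i\ge0}3^i6^{-i}\Big)^d=12^d.\qquad∎
$$

**Proposition 4.3.** *We have $D_N(\beta)\ge c_\gamma\delta^{-2}\min(\ln\frac1\delta,\frac{\ln N}{\ln\ln N})$.*

*Proof.* Let $\ell$ be the largest integer for which $d=\ell^2$ satisfies
$$
12^d\le1/\delta\qquad\text{and}\qquad(48\ell)^d\le N^{\gamma/2}.
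$$
Then $\ell\ge2$, and maximality gives $d\ge c_\gamma\min(\ln\frac1\delta,\frac{\ln N}{\ln\ln N})$. Let $q$ be the largest even integer with $(2q\ell)^d\le N$. Then $q\ge24$ and $(4q\ell)^d\ge N$, and $X=H^d$ has at most $N$ points.

Let $f:X\to\mathbb R^m$ and $k\le\delta m$. For each $x$, apply (2.3) to the pairs $(x,z)$ with $0<\operatorname{dist}(x,z)\le\ell$. There are at most $1/\delta$ of them, and each has Euclidean length at most $\ell$. Thus (4.1) gives $\sigma\le C\ell\sqrt\omega$ for $Y=X$.

Call two points of $H$ *near* if their supports in $\mathbb R^q$ meet. Each point is near to at most $6\ell$ points, which is a fraction at most $6/q$ of $H$. Points that are not near have squared distance at least $\ell^2/2$.

Put $\rho^2=\gamma d\ell^2/8$. If $\|x-y\|<\rho$, then $x_j$ and $y_j$ are near for more than $(1-\gamma/4)d$ indices $j$. Consequently,
$$
\mathbb P\{\|x-y\|<\rho\}\le2^d(6/q)^{(1-\gamma/4)d}\le(48\ell)^dN^{-1+\gamma/4}\le\delta.
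$$
Lemma 2.2 gives $\rho\sqrt\theta\le C\delta\ell\sqrt\omega$, that is, $\omega/\theta\ge c\gamma d/\delta^2$. ∎

### 4.2. An upper bound for $D_N(\beta)$

Now $X$ is arbitrary. We construct a spreading function with a small Lipschitz constant. Write
$$
\nu_x(r):=|\{y\in X:\|x-y\|\le r\}|.
$$
Let $d\ge1$ be a real parameter. Call a radius $r>0$ *regular at* $x\in X$ if
$$
\nu_x(2^jr)\le2^{(j+1)d}\,\nu_x(2r),\qquad j=1,2,\dots.
$$
With $s=r/\sqrt d$, define a smoothed Gaussian functional on $\mathbb R^n$ by
$$
G_r(z):=\frac s2\ln\frac{\sum_{y\in X}\exp\big(-\|z-y\|^2/s^2+\langle g,y\rangle/s\big)}{\sum_{y\in X}\exp\big(-\|z-y\|^2/s^2-\langle g,y\rangle/s\big)}.
$$

**Lemma 4.4.** *Let $r$ be regular at $x$ and let $\lambda>0$. With probability at least $1-4e^{-d/2}-2e^{-\lambda^2/1152}$,*
$$
G_r\text{ is }48\sqrt d\text{-Lipschitz on }\{z:\|z-x\|\le r\},\qquad|G_r(x)-\langle g,x\rangle|\le\lambda r.\tag{4.3}
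$$

*Proof.* The statement is invariant under translation and scaling. We may therefore assume $x=0$, $s=1$ and $r=\sqrt d$. Put $Y=\{y\in X:\|y\|\le2r\}$ and
$$
U(h):=\ln\Big(\frac1{|Y|}\sum_{y\in X}e^{\langle h,y\rangle-\|y\|^2}\Big).
$$
This function is smooth and convex, and $G_r(z)=\frac12(U(2z+g)-U(2z-g))$.

Let $\|w\|\le3r$. Since $\langle w,y\rangle\le9d+\|y\|^2/4$, we have
$$
U(g+w)\le9d+\ln W,\qquad W:=\frac1{|Y|}\sum_{y\in X}e^{\langle g,y\rangle-3\|y\|^2/4}.
$$
Split $X\setminus Y$ into the shells $2^jr<\|y\|\le2^{j+1}r$. Regularity gives
$$
\mathbb EW=\frac1{|Y|}\sum_{y\in X}e^{-\|y\|^2/4}\le1+\sum_{j\ge1}\big(2^{j+2}e^{-4^{j-1}}\big)^d\le5^d\le e^{2d}.
$$
So $W\le e^{3d}$ except with probability $e^{-d}$.

For a lower bound, let $\bar y$ be the mean of $Y$. Keeping only the terms with $y\in Y$ and using Jensen's inequality gives $U(g+w)\ge\langle g,\bar y\rangle-10d$. As $\|\bar y\|\le2\sqrt d$, we have $\langle g,\bar y\rangle\ge-2d$ except with probability $e^{-d/2}$. Hence the set
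$$
\Omega:=\{h:\ |U(h+w)|\le12d\ \text{ whenever }\|w\|\le3r\}
$$
contains both $g$ and $-g$ with probability at least $1-4e^{-d/2}$.

Let $h\in\Omega$ and $\|w\|\le2r$. By convexity, a step of length $r$ from $h+w$ along the gradient increases $U$ by at least $r\|\nabla U(h+w)\|$. Therefore $\|\nabla U(h+w)\|\le24d/r=24\sqrt d$. This proves the first part of (4.3) when $\pm g\in\Omega$.

For $h,h'\in\Omega$, convexity also gives
$$
U(h)-U(h')\le\langle\nabla U(h),h-h'\rangle\le24r\|h-h'\|.
$$
Let $\widetilde U$ be the McShane extension of $U|_\Omega$. The function $\frac12(\widetilde U(g)-\widetilde U(-g))$ is $24r$-Lipschitz in $g$ and has mean zero. It equals $G_r(0)$ when $\pm g\in\Omega$. Now (2.1) proves the second part. ∎

We next use all scales at once. From here on, put
$$
L=\ln N,\qquad d=4L/\ln L,\qquad\lambda=L^{1/8},
$$
so that $N^{1/d}=L^{1/4}$.

**Lemma 4.5.** *Let $N$ exceed a sufficiently large absolute constant. There is a random set $S\subseteq X$, determined by $g$, such that $\langle g,\cdot\rangle$ is always $C\sqrt d$-Lipschitz on $S$, and $\mathbb P\{x\notin S\}\le1/L$ for every $x\in X$.*

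*Proof.* By a *scale* we mean an integer power of 2. Call a scale $\rho$ *active* at $x$ if $\nu_x(4\rho)\ge2\nu_x(\rho/L)$, and *quiet* at $x$ otherwise.

The nondecreasing function $\log_2\nu_x$ has total increase at most $\log_2N$. Each radius lies in at most $\log_2(8L)$ of the intervals $(\rho/L,4\rho]$. So at most $CL\ln L$ scales are active at $x$.

We also have the implication
$$
\rho\text{ quiet at }y\text{ and }y',\quad\|y-y'\|\le2\rho\quad\Longrightarrow\quad\|y-y'\|\le2\rho/L.\tag{4.4}
$$
Otherwise the balls of radius $\rho/L$ about $y$ and $y'$ would be disjoint, and both would lie within distance $4\rho$ of either center. Then $\rho$ would be active at the center whose ball has fewer points.

If $\rho$ is active at $x$ and quiet at some point within distance $\rho$ of $x$, fix one such point $p(x,\rho)$. Put $x$ in $S$ when the following three conditions hold.

(a) The function $\langle g,\cdot\rangle$ is $3\sqrt L$-Lipschitz on $X$.

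(b) We have $|\langle g,x-p(x,\rho)\rangle|\le\sqrt d\,\rho$ whenever $p(x,\rho)$ is defined.

(c) Property (4.3) holds for every scale $r$ that is regular at $x$ and lies in $[\rho,L^{1/4}\rho]$ for some $\rho$ active at $x$.

Condition (a) fails with probability at most $N^2e^{-9L/2}\le1/N$. By Lemma 4.4 and a union bound,
$$
\mathbb P\{x\notin S\}\le\frac1N+CL(\ln L)^2\big(e^{-d/2}+e^{-L^{1/4}/1152}\big)\le\frac1L.
$$

Let $x,y\in S$ be distinct, and take the scale $\rho$ with $\rho/2<\|x-y\|\le\rho$. By (4.4), $\rho$ is active at one of the two points, say at $x$.

Suppose first that $\rho$ is quiet at $y$. Then $p(x,\rho)$ is defined, and (4.4) gives $\|y-p(x,\rho)\|\le2\rho/L$. By (a) and (b),
$$
|\langle g,x-y\rangle|\le\sqrt d\,\rho+6\rho/\sqrt L\le C\sqrt d\,\|x-y\|.
$$

Suppose now that $\rho$ is active at both points. Choose a scale $r\ge\rho$ maximizing $\nu_x(r)r^{-d}$. Then $(r/\rho)^d\le N$, so $r\le L^{1/4}\rho$. For $z\in\{x,y\}$ and $j\ge1$, maximality gives
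$$
\nu_z(2^jr)\le\nu_x(2^{j+1}r)\le2^{(j+1)d}\nu_x(r)\le2^{(j+1)d}\nu_z(2r).
$$
Thus $r$ is regular at both points. By (c),
$$
|\langle g,x-y\rangle|\le|G_r(x)-G_r(y)|+2\lambda r\le48\sqrt d\,\|x-y\|+2L^{3/8}\rho\le C\sqrt d\,\|x-y\|.\qquad∎
$$

The exceptional probability $1/L$ can be much larger than $\delta$. A small independent linear perturbation compensates for this.

**Proposition 4.6.** *Every $X$ carries a spreading function that is always $C\sqrt{\ln N/\ln\ln N}$-Lipschitz.*

*Proof.* Let $g'$ be independent of $g$, with the law of a standard Gaussian vector conditioned on (a). That event has probability at least $1/2$. So for a unit vector $u$, the variable $\langle g',u\rangle$ lies in a given interval of length $2t$ with probability at most $2t$. For bounded $N$, the function $\langle g',\cdot\rangle$ already has the required properties.

For large $N$, let $\widetilde G$ be the McShane extension of $\langle g,\cdot\rangle|_S$, and put
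$$
F=\widetilde G+L^{-1/2}\langle g',\cdot\rangle.
$$
This function is $(C\sqrt d+3)$-Lipschitz.

Fix $x\ne y$. If $x,y\in S$, then $F(x)-F(y)=\langle g+L^{-1/2}g',x-y\rangle$. Conditioning on $g'$ shows that this case contributes at most $t$ to the probability in (2.5). The other case is determined by $g$ and has probability at most $2/L$. Conditioning on $g$ shows that it contributes at most $\frac2L\cdot2t\sqrt L\le t$. Hence $F$ is spreading. ∎

### 4.3. Proof of Theorem 1.3

For $\delta\le\delta_0$ the lower bounds are Propositions 4.1 and 4.3. For $\delta>\delta_0$ they follow from $D_N(\beta)\ge1$ after decreasing $c_\gamma$.

Lemma 2.3(ii) gives the upper bound $C\delta^{-2}\ln\frac1\delta$ with a linear map. Lemma 2.3(i) and Proposition 4.6 give the upper bound $C\delta^{-2}\ln N/\ln\ln N$. Both hold for every $m\ge2\delta^{-1}\ln N$. ∎

**Remark 4.7.** Every $N$-point metric space embeds in the line with bi-Lipschitz distortion $O(N)$ [16]. Repeating this coordinate shows that $D_N(\beta)\le CN^2$ for all $\beta$. For $N\ge16$, Lemma 2.2 with $Y=\{e_1,\dots,e_N\}$, $\rho=\sqrt2$ and $\sigma\le\sqrt{2\omega}$ gives $D_N(1-1/N)\ge(N/64)^2$. So $D_N(\beta)$ has order $N^2$ whenever $\delta\le1/N$.

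## 5. Proofs of Corollaries

*Proof of Corollary 1.2.* Put $R=\min(1/\epsilon,N^2)$. Fix $t>0$ and let $\beta=t\epsilon/\ln R$. For large $R$,
$$
R\le\min(1/\beta,N^2)\le t^{-1}R\ln R.
$$
Theorem 1.1 therefore gives $D_N(\beta)=1+(2t+o(1))\epsilon$. This is eventually below $\frac{1+\epsilon}{1-\epsilon}$ if $t<1$, and above it if $t>1$. Monotonicity in $\beta$ completes the proof. ∎

*Proof of Corollary 1.4.* We write $\operatorname{dist}$ for the metric and use it to define $\nu_x$.

For the lower bound we may assume that $N$ is large in terms of $\gamma$. Let $X$ be a graph as in (2.2) on $N$ or $N-1$ vertices, with its path metric. Put $\rho=\frac\gamma2\log_3N$. For independent uniform $x,y$ we have
$$
\mathbb P\{\operatorname{dist}(x,y)<\rho\}\le3N^{-1+\gamma/2}\le\delta,
$$
and (2.2) gives $\operatorname{Av}\mathbb E|f_i(x)-f_i(y)|^2\le C\omega$. If $\delta\le1/16$, Lemma 2.2 yields $\omega/\theta\ge c\rho^2/\delta^2$. If $\delta>1/16$, it suffices to note, as in [14], that the last average is at least $\theta\rho^2/2$.

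For the upper bound, by Lemma 2.3(i) we need a spreading function that is always $C\ln N$-Lipschitz. We follow the construction of Abraham, Bartal and Neiman [1], with two independent copies at each scale so that (2.5) holds for all $t$.

By [18, Lemma 3.1], for every $\Delta>0$ there is a random partition $P$ of $X$ into parts of diameter at most $\Delta$ with the following property. For $x\in X$ and $0<t\le\Delta/8$, the closed ball of radius $t$ about $x$ lies in the part $P(x)$ containing $x$ with probability at least $(\nu_x(\Delta/8)/\nu_x(\Delta))^{16t/\Delta}$.

For a scale $\Delta$, take such a partition and define
$$
h(z)=\Big\lfloor\log_2\frac{\nu_z(8\Delta)}{\nu_z(\Delta/8)}\Big\rfloor,\qquad p(z)=\min\big(\Delta,\operatorname{dist}(z,X\setminus P(z))\big),
$$
$$
a(z)=\min\big(h(z)p(z),\Delta/16\big),\qquad\psi(x)=\max_{z\in X}\big(a(z)-h(z)\operatorname{dist}(x,z)\big)\ge a(x).
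$$
Give the parts independent multipliers $\xi$, uniform on $[0,1]$, and put $F_\Delta(x)=\xi_{P(x)}\psi(x)$.

Suppose that $\psi(x)>0$ and that $z$ attains the maximum. Then $h(z)\ge1$ and $\operatorname{dist}(x,z)<\min(p(z),\Delta/16)$. Hence $P(z)=P(x)$ and
$$
h(z)\le b_\Delta(x):=\log_2\big(\nu_x(16\Delta)/\nu_x(\Delta/16)\big).
$$
It follows that $\psi(x)-\psi(y)\le b_\Delta(x)\operatorname{dist}(x,y)$ for all $y$. If $y\notin P(x)$, then $a(z)\le h(z)\operatorname{dist}(z,y)$, so even $\psi(x)\le b_\Delta(x)\operatorname{dist}(x,y)$. Both inequalities are trivial when $\psi(x)=0$. Therefore
$$
|F_\Delta(x)-F_\Delta(y)|\le(b_\Delta(x)+b_\Delta(y))\operatorname{dist}(x,y).
$$
Let $F$ be the sum over all scales of two copies of $F_\Delta$, all chosen independently. Only finitely many terms are nonzero. Since $\sum_\Delta b_\Delta(x)\le8\log_2N$, the function $F$ is $32\log_2N$-Lipschitz.

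Fix $x\ne y$ and the scale with $2\Delta<\operatorname{dist}(x,y)\le4\Delta$. The balls of radius $\Delta/8$ about $x$ and $y$ are disjoint, and both lie within distance $8\Delta$ of either point. So we may assume $h(x)\ge1$. The property of the partition gives $\mathbb P\{p(x)\le t\}\le32h(x)t/\Delta$ for $0<t\le\Delta/8$. Hence $\mathbb P\{\psi(x)\le s\Delta\}\le32s$ for every $s>0$.

The larger value $\psi^*$ of $\psi(x)$ in the two copies thus satisfies $\mathbb P\{\psi^*\le s\Delta\}\le(32s)^2$, and so $\mathbb E(\Delta/\psi^*)\le64$. Condition on all the partitions, and then on all multipliers except that of $P(x)$ in the copy attaining $\psi^*$. Since $y\notin P(x)$, we obtain
$$
\mathbb P\{|F(x)-F(y)|\le t\operatorname{dist}(x,y)\}\le8t\,\mathbb E(\Delta/\psi^*)\le512t.
$$
Thus $256F$ is spreading. ∎

## References

[1] I. Abraham, Y. Bartal and O. Neiman, Advances in metric embedding theory, *Adv. Math.* 228 (2011), 3026–3126.

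[2] N. Alon and V. D. Milman, $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators, *J. Combin. Theory Ser. B* 38 (1985), 73–88.

[3] S. Arora, S. Rao and U. Vazirani, Expander flows, geometric embeddings and graph partitioning, *J. ACM* 56 (2009), Article 5.

[4] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[5] J. Bourgain, On Lipschitz embedding of finite metric spaces in Hilbert space, *Israel J. Math.* 52 (1985), 46–52.

[6] A. Chang, A. Naor and K. Ren, Random zero sets with local growth guarantees, arXiv:2410.21931.

[7] M. Fickus and D. G. Mixon, Numerically erasure-robust frames, arXiv:1202.4525.

[8] B. Han and Z. Xu, Robustness properties of dimensionality reduction with Gaussian random matrices, arXiv:1501.01695.

[9] S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, *Bull. Amer. Math. Soc.* 43 (2006), 439–561.

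[10] W. B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, *Contemp. Math.* 26 (1984), 189–206.

[11] K. G. Larsen and J. Nelson, The Johnson–Lindenstrauss lemma is optimal for linear dimensionality reduction, arXiv:1411.2404.

[12] K. G. Larsen and J. Nelson, Optimality of the Johnson–Lindenstrauss lemma, arXiv:1609.02094.

[13] J. R. Lee and A. Naor, Extending Lipschitz functions via random metric partitions, *Invent. Math.* 160 (2005), 59–95.

[14] N. Linial, E. London and Y. Rabinovich, The geometry of graphs and some of its algorithmic applications, *Combinatorica* 15 (1995), 215–245.

[15] R. Lu, On the strong restricted isometry property of Bernoulli random matrices, arXiv:1702.01096.

[16] J. Matoušek, Bi-Lipschitz embeddings into low-dimensional Euclidean spaces, *Comment. Math. Univ. Carolin.* 31 (1990), 589–600.

[17] J. Matoušek and Y. Rabinovich, On dominated $\ell_1$ metrics, *Israel J. Math.* 123 (2001), 285–301.

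[18] M. Mendel and A. Naor, Ramsey partitions and proximity data structures, *J. Eur. Math. Soc.* 9 (2007), 253–275.

[19] V. Voroninski and Z. Xu, A strong restricted isometry property, with an application to phaseless compressed sensing, arXiv:1404.3811.

[20] Y. Wang, Random matrices and erasure robust frames, arXiv:1403.5969.
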